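# Proximal Point Methods and Convergence Conditions on Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a weakly convex function on $\mathbb R^n$ that is bounded below, every accumulation point of the proximal point method is stationary. Convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz inequality. We show that this inequality is needed only within almost all level sets of a Lipschitz function $\pi$, with a common desingularizing function but without uniform constants. Then $\pi$ converges along every bounded sequence of iterates, and the iterates converge if one accumulation point is isolated from the others within its level set. In particular, for a maximum of finitely many smooth functions in the plane, the iterates converge as soon as no active function is flat at some accumulation point. Examples show that the main conditions cannot be relaxed.

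**Key words:** Kurdyka–Łojasiewicz inequality, Nonconvex optimization, Proximal point methods, Weakly convex functions

## 1. Introduction

For the problem

$$\min\{f(u):\ u\in\mathbb R^n\},\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper and lower semicontinuous, the proximal point method of Martinet [18] and Rockafellar [22] generates

$$u^{i+1}\in\operatorname{Arg\,min}\Big\{f(u)+\frac{\chi_i}{2}\|u-u^i\|^2\Big\},\qquad 0<\chi\le\chi_i\le\bar\chi.\tag{1.2}$$

If $f$ is convex and attains its infimum, the iterates converge to a minimizer.

Kaplan and Tichatschke [12] studied the method for nonconvex functions

$$f(u)=\sup_{\tau\in T}\varphi(u,\tau),\tag{1.3}$$

where $T$ is finite or compact and the gradients $\nabla_u\varphi(\cdot,\tau)$ have a common Lipschitz constant $L$ on a convex set containing the initial level set. On this set $f$ is *weakly convex*, that is, $f+\frac L2\|\cdot\|^2$ is convex. Their Theorems 1 and 2 state that every accumulation point of $\{u^i\}$ is stationary if $f$ is bounded below and $\chi_i>L$.

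These theorems do not assert convergence, and some further condition is necessary for it: descent trajectories of smooth functions can wind around a circle of stationary points [1, 21]. Three such conditions at an accumulation point $\bar u$ are well established.

- The point $\bar u$ is isolated among the accumulation points. This criterion is due to Ostrowski [20]; see [13] for weakly convex functions.

- The Kurdyka–Łojasiewicz inequality [14, 16] holds:
$$\omega\big(f(u)-f(\bar u)\big)\,s(u)\ge1\tag{1.4}$$
for all $u$ near $\bar u$ with $f(u)-f(\bar u)$ positive and small. Here $s(u)$ is the least norm of a subgradient at $u$, and $\omega$ is nonincreasing and integrable near $0$. Convergence under (1.4) was proved by Attouch and Bolte [3] for power functions $\omega$, and in [4] in general. Error bounds [15, 17] are closely related to (1.4).

- The function is smooth and its Hessian has a kernel of dimension at most one. Conditions of this type were introduced by Hale and Raugel [11] for gradient-like systems.

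Our aim is a criterion that contains all three for weakly convex functions. It rests on the following observation. A bounded sequence with vanishing steps that does not converge must cross every member of some family of hyperplanes infinitely often, so it should suffice to control $f$ on the individual hyperplanes. For weakly convex $f$ that is bounded below, we obtain these results.

- Inequality (1.4) is needed only within almost every level set of a Lipschitz function $\pi$. The function $\omega$ must be common to all levels, but constants, neighborhoods and Łojasiewicz exponents may vary arbitrarily. Then $\pi(u^i)$ converges for bounded sequences. The sequence itself converges if an accumulation point is isolated from the others within its level set (Theorem 1).

- Let $f$ be a maximum of finitely many $C^{k-1,1}$ functions. The sequence converges to an accumulation point $\bar u$ if, at all accumulation points near $\bar u$, the function $s$ grows with an order less than $k$ along hyperplanes of one fixed direction (Theorem 2).

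- For sufficiently smooth data of this type, a condition on finitely many derivatives at a single accumulation point is enough (Corollaries 2 and 3).

These statements concern the given function, without perturbation, and every starting point in its domain. Section 2 contains the proofs and an example showing their sharpness. Section 3 relates them to earlier results and to other proximal methods.

## 2. Convergence of the proximal iterates for nonconvex problems

The following hypothesis is in force throughout.

ASSUMPTION 1. The function $f$ is lower semicontinuous and bounded below, and $f(u^0)<\infty$. For some $L>0$, the function $f+\frac L2\|\cdot\|^2$ is convex on an open convex set $\Omega\supset\{u: f(u)\le f(u^0)\}$.

By Proposition 1 in [12], this covers the functions of Theorems 1 and 2 of that paper, with $\Omega$ open. Convex constraints can be included in $f$. We do not require $\chi_i>L$, and any selection in (1.2) is admitted.

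For $u\in\Omega\cap\operatorname{dom}f$, the subdifferential $\partial f(u)$ consists of all $g$ with

$$f(w)\ge f(u)+(g,w-u)-\frac L2\|w-u\|^2\qquad\forall w\in\Omega.\tag{2.5}$$

It coincides with the Fréchet subdifferential, and with Clarke's if $f$ is finite on $\Omega$. Put $s(u)=\inf\{\|g\|:g\in\partial f(u)\}$, with $\inf\emptyset=+\infty$, and $\Delta_i=\|u^{i+1}-u^i\|$. With $a=\chi/2$, $b=\bar\chi$ and $g^{i+1}=\chi_i(u^i-u^{i+1})$, the iterates satisfy

$$f(u^{i+1})+a\Delta_i^2\le f(u^i),\qquad g^{i+1}\in\partial f(u^{i+1}),\qquad\|g^{i+1}\|\le b\Delta_i.\tag{2.6}$$

Hence $f(u^i)$ decreases to a finite limit $f^*$, and $\Delta_i\to0$.

Let $Z$ be the set of accumulation points. If $z\in Z$, then $f(z)\le f^*$, so $z\in\Omega$. Passing to the limit in (2.5) gives $f(w)\ge f^*-\frac L2\|w-z\|^2$ on $\Omega$. Thus $f(z)=f^*$ and $s(z)=0$, which is the conclusion of [12].

A *gauge* is a nonincreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\int_0^1\omega<\infty$. Fix a gauge and a Lipschitz function $\pi:\mathbb R^n\to\mathbb R$. We call $z\in Z$ *$\pi$-singular* if there are points $w^j\to z$ with

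$$\pi(w^j)=\pi(z),\qquad 0<f(w^j)-f^*\to0,\qquad\omega\big(f(w^j)-f^*\big)\,s(w^j)\to0.\tag{2.7}$$

One gauge serves for all Łojasiewicz exponents. Let $\omega_0(\eta)=1/(\eta\log^2\eta)$ for $\eta\le e^{-2}$, continued as a constant. For this gauge, $z$ is not $\pi$-singular if, for some $\kappa>0$ and $\theta\in[0,1)$ depending on $z$,

$$s(u)\ge\kappa\,\big(f(u)-f^*\big)^\theta\tag{2.8}$$

for all $u$ near $z$ with $\pi(u)=\pi(z)$ and $f(u)-f^*$ positive and small.

Denote by $I_i$ the closed interval with endpoints $\pi(u^i)$ and $\pi(u^{i+1})$.

PROPOSITION 1. *Let $K\subset\Omega$ be compact and convex. Almost every $c\in\mathbb R$ has the following property: if $c\in I_i$ for infinitely many $i$ with $u^i\in K$, then there is a $\pi$-singular point $z\in Z\cap K$ with $\pi(z)=c$.*

*Proof.* We may assume that infinitely many iterates lie in $K$. Put $t_i=(\Delta_{i-1}^2+\Delta_i^2)^{1/2}$.

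*Step 1: joining consecutive iterates.* A straight segment is unsuitable, since $s$ may be large on it. We use Minty's parametrization [19] instead. Choose a compact convex set $K'\subset\Omega$ containing $K$ in its interior, and let

$$\mathcal P\zeta=\arg\min\{f(w)+L\|w-\zeta\|^2:\ w\in K'\}.$$

The objective is strongly convex with modulus $L$, so $\mathcal P$ is single-valued and Lipschitz with constant $2$. For $w\in\operatorname{int}K'$, the relations $w=\mathcal P\zeta$ and $2L(\zeta-w)\in\partial f(w)$ are equivalent.

Let $i$ be large and $u^i\in K$, so that $u^{i+1}\in\operatorname{int}K'$. With $\zeta^i=u^i+g^i/(2L)$, we have $\mathcal P\zeta^i=u^i$ and $\mathcal P\zeta^{i+1}=u^{i+1}$. The image $\Gamma_i$ of the segment $[\zeta^i,\zeta^{i+1}]$ under $\mathcal P$ is therefore a connected set containing both iterates. There is a constant $C\ge a$, independent of $i$, such that

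$$\|w-u^i\|\le Ct_i,\qquad s(w)\le Ct_i,\qquad|f(w)-f(u^i)|\le Ct_i^2\qquad\forall w\in\Gamma_i.\tag{2.9}$$

Indeed, (2.6) shows that $\|\zeta^i-u^i\|$ and $\|\zeta^{i+1}-\zeta^i\|$ are $O(t_i)$. This gives the first estimate, and hence $\Gamma_i\subset\operatorname{int}K'$ for large $i$. At $w=\mathcal P\zeta\in\Gamma_i$, the subgradient $2L(\zeta-w)$ is then $O(t_i)$, which is the second estimate. The third follows by applying (2.5) at $u^i$ and at $w$.

*Step 2: the exceptional levels.* Put $v_i=f(u^i)-f^*$ and

$$D_i=\int_{v_{i+1}}^{v_{i-1}}\big(\omega(\eta/4)+\eta^{-1/2}\big)\,d\eta.$$

The integrand is integrable on $(0,v_0)$, so $\sum_iD_i<\infty$. The length of $I_i$ is at most a fixed multiple of $t_i$. Hence, for each $m\in\mathbb N$, the intervals $I_i$ with $t_i\le mD_i$ have finite total length. By the Borel–Cantelli lemma, the points lying in infinitely many of them form a null set $N_m$. Let $N=\bigcup_mN_m$.

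*Step 3: the remaining levels.* Let $c\notin N$, and let $i$ run through an infinite set of indices with $u^i\in K$ and $c\in I_i$. Along these indices, $t_i>0$ eventually and $D_i/t_i\to0$.

By (2.6), the interval $A_i=[v_i-a\Delta_i^2,\ v_i+a\Delta_{i-1}^2]$ lies in $[v_{i+1},v_{i-1}]$. Its length is $at_i^2$, and its points are at most $v_i+Ct_i^2$. Therefore

$$D_i\ge at_i^2\,(v_i+Ct_i^2)^{-1/2}.$$

Since $D_i/t_i\to0$, it follows that $v_i>2Ct_i^2$ for large $i$.

As $\Gamma_i$ is connected, it contains a point $w^i$ with $\pi(w^i)=c$. By (2.9),

$$\tfrac12v_i<f(w^i)-f^*<\tfrac32v_i.$$

In particular, $\eta/4<f(w^i)-f^*$ for all $\eta\in A_i$. Monotonicity of $\omega$ gives $D_i\ge at_i^2\,\omega(f(w^i)-f^*)$, and so

$$\omega\big(f(w^i)-f^*\big)\,s(w^i)\le\frac{CD_i}{at_i}\to0.$$

A subsequence of these $u^i$ converges to some $z\in Z\cap K$. The corresponding $w^i$ converge to $z$ as well. Thus $\pi(z)=c$, and (2.7) holds. □

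THEOREM 1. *Let Assumption 1 hold, and fix a gauge.*

*(a) Let $\{u^i\}$ be bounded, and let $\pi$ be a Lipschitz function that maps the $\pi$-singular points of $Z$ into a null set. Then $\{\pi(u^i)\}$ converges.*

*(b) Let $U$ be a neighborhood of $\bar u\in Z$, and let $\pi_1,\dots,\pi_p$ be Lipschitz functions. Suppose that each $\pi_l$ maps the $\pi_l$-singular points of $Z\cap U$ into a null set, and that $\bar u$ is isolated in*

$$\{z\in Z:\ \pi_l(z)=\pi_l(\bar u),\ l=1,\dots,p\}.$$

*Then the whole sequence $\{u^i\}$ converges to the stationary point $\bar u$.*

*Proof.* (a) The closure of $\{u^i\}$ is a compact subset of $\Omega$. Let $K$ be its convex hull. Every $c$ strictly between $\liminf\pi(u^i)$ and $\limsup\pi(u^i)$ lies in infinitely many $I_i$. By Proposition 1, almost every such $c$ is the value of $\pi$ at a singular point. Hence the two limits coincide.

(b) Suppose that $u^i\not\to\bar u$. Choose a closed ball $K\subset U\cap\Omega$ centered at $\bar u$, of radius $\rho>0$, so small that infinitely many iterates lie outside $K$ and no other point of the displayed set lies in $K$.

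Take $i_j\to\infty$ with $u^{i_j}\in K$ and $u^{i_j}\to\bar u$. Let $i_j'$ be the first index after $i_j$ with $u^{i_j'}\notin K$. Since $\Delta_i\to0$, we may assume that $u^{i'_j}\to z\in Z$ with $\|z-\bar u\|=\rho$. Then $\pi_l(z)\ne\pi_l(\bar u)$ for some $l$.

Take $\pi=\pi_l$, and let $c$ lie strictly between these two values. For each large $j$, we have $c\in I_i$ for some $i$ with $i_j\le i<i_j'$, and $u^i\in K$ for this $i$. By Proposition 1, almost every such $c$ is the value of $\pi_l$ at a singular point of $Z\cap U$. This contradicts the hypothesis. □

Our first application allows one variable to enter $f$ in an arbitrary way, subject only to Assumption 1. Write $u=(x,y)\in\mathbb R\times\mathbb R^{n-1}$.

COROLLARY 1. *Let $f$ be finite on $\Omega$, and let $f(x,\cdot)$ be subanalytic on its section of $\Omega$ for almost every $x$. If $\{u^i\}$ is bounded, then $\{x^i\}$ converges. If $(\bar x,\bar y)\in Z$ and $\bar y$ is an isolated stationary point of $f(\bar x,\cdot)$, then $u^i\to(\bar x,\bar y)$.*

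*Proof.* By (2.5), the $y$-component of a subgradient of $f$ is a subgradient of $f(x,\cdot)$. In particular, each $(x,y)\in Z$ gives a stationary point $y$ of $f(x,\cdot)$. We use Theorem 3.1 of [7]: near a stationary point $y_0$ of a continuous subanalytic function $h$, every subgradient at a point $y$ with $h(y)\neq h(y_0)$ has norm at least $\kappa|h(y)-h(y_0)|^\theta$, for some $\kappa>0$ and $\theta\in[0,1)$. Hence (2.8) holds for $\pi(x,y)=x$ at all points of $Z$ on almost every level. Apply Theorem 1 with the gauge $\omega_0$. □

The subanalyticity hypothesis holds for (1.3) if $T$ is compact and semialgebraic and $\varphi(x,\cdot,\cdot)$ is real analytic for each $x$.

EXAMPLE 1. Let

$$f(x,y)=\sum_{j=1}^{n-1}y_j^4+\sum_{|\alpha|\le3}c_\alpha(x)\,y^\alpha,$$

where the $c_\alpha$ are arbitrary functions with locally Lipschitz derivatives. Suppose that the initial level set is bounded. Then Assumption 1 holds. For fixed $x$, the equations $\partial f/\partial y_j=0$ express each $y_j^3$ by terms of lower degree, so they have finitely many solutions. By Corollary 1, the iterates converge.

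None of the three conditions in Section 1 covers this class. Take $c_\alpha=0$ for $\alpha\ne0$. Let $c_0$ be smooth and coercive, equal to zero on $[-1,0]$, and with positive local minima at the points $1/j$. Then the origin is a nonisolated stationary point with zero Hessian, and (1.4) fails there for every gauge.

We now turn to the class of Theorem 1 in [12]:

$$f(u)=\max_{j\in J}\varphi_j(u),\qquad|J|<\infty,\qquad\varphi_j\in C^1(\Omega).\tag{2.10}$$

Here $\partial f(u)$ is the convex hull of the gradients $\nabla\varphi_j(u)$ with $j\in J(u)=\{j:\varphi_j(u)=f(u)\}$. A function is of class $C^{k-1,1}$ if its derivatives of order $k-1$ exist and are locally Lipschitz. The next statement adapts an inequality of Bochnak and Łojasiewicz [6] for analytic functions.

PROPOSITION 2. *Let $f$ have the form (2.10) with $\varphi_j\in C^{k-1,1}$, where $k\ge2$ is an integer. For every $z\in\Omega$ there is a constant $C$ such that, for $u$ near $z$,*

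$$f(u)-f(z)\le C\big(\|u-z\|\,s(u)+\|u-z\|^k\big).\tag{2.11}$$

*Proof.* Let $z=0$ and $f(0)=0$. Near $0$ we have $J(u)\subset J(0)$. For $j\in J(0)$, let $P_j$ be the Taylor polynomial of $\varphi_j$ at $0$ of degree $k-1$. Then $P_j(0)=0$, and for some $A$ and small $u$,

$$|\varphi_j(u)-P_j(u)|\le A\|u\|^k,\qquad\|\nabla\varphi_j(u)-\nabla P_j(u)\|\le A\|u\|^{k-1}.$$

Fix a nonempty set $I\subset J(0)$ and put $Q(u,\lambda)=\sum_{j\in I}\lambda_jP_j(u)$. Let $S$ be the set of pairs $(u,\lambda)$ with

$$\lambda\ge0,\qquad\sum_{j\in I}\lambda_j=1,\qquad|P_j(u)-P_l(u)|\le2A\|u\|^k\quad\forall j,l\in I.$$

We claim that, for some $C$ and all $(u,\lambda)\in S$ with small $u$,

$$|Q|\le C\big(\|u\|\,\|\nabla_uQ\|+\|u\|^k\big).\tag{2.12}$$

Otherwise the semialgebraic set

$$\{(u,\lambda,\varepsilon):\ (u,\lambda)\in S,\ \ \|u\|\,\|\nabla_uQ\|+\|u\|^k<\varepsilon|Q|\}$$

has a point $(0,\bar\lambda,0)$ in its closure. By the curve selection lemma [5, Proposition 8.1.13], there is a real analytic curve $(u(\sigma),\lambda(\sigma),\varepsilon(\sigma))$ that starts at this point and lies in the set for small $\sigma>0$.

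Along this curve, $Q$ and $u$ vanish at $\sigma=0$ but not identically. Comparing leading terms, we get $|Q|\le2\sigma|Q'|$ and $\sigma\|u'\|=O(\|u\|)$ as $\sigma\downarrow0$. Moreover,

$$Q'=(\nabla_uQ,u')+\sum_{j\in I}\lambda_j'P_j(u).$$

The last sum is $O(\|u\|^k)$, because $\sum\lambda_j'=0$ and the curve stays in $S$. Consequently, for some constant $B$,

$$|Q|\le B\big(\|u\|\,\|\nabla_uQ\|+\|u\|^k\big)<B\,\varepsilon(\sigma)\,|Q|.$$

This is impossible for small $\sigma$, which proves (2.12).

Given $u$ near $0$, take $I=J(u)$ and choose convex weights $\lambda$ for which $g=\sum_{j\in I}\lambda_j\nabla\varphi_j(u)$ has norm $s(u)$. Then $(u,\lambda)\in S$, $|f(u)-Q|\le A\|u\|^k$ and $\|g-\nabla_uQ\|\le A\|u\|^{k-1}$. There are finitely many sets $I$, so (2.12) implies (2.11). □

For $k=2$, inequality (2.11) holds at every $z\in Z$ under Assumption 1 alone, as one sees by putting $w=z$ in (2.5). We can now add an alternative to the conclusion of [12].

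THEOREM 2. *Let Assumption 1 hold, with $n\ge2$ and $Z\ne\emptyset$. Let either $k=2$, or let $f$ have the form (2.10) with $\varphi_j\in C^{k-1,1}$ for an integer $k\ge3$, or with $\varphi_j\in C^\infty$ and $k=\infty$. Then either*

*(i) the whole sequence $\{u^i\}$ converges to a stationary point of $f$,*

*or*

*(ii) for every linear subspace $H$ of dimension $n-1$, the points $z\in Z$ satisfying*

$$\liminf_{u\to z,\ u\in z+H,\ u\neq z}\ \frac{s(u)}{\|u-z\|^m}=0\qquad\text{for all } m<k\tag{2.13}$$

*are dense in $Z$.*

*Proof.* Suppose that (ii) fails for some $H$. Then some $\bar u\in Z$ has a neighborhood $U$ with the following property: for each $z\in Z\cap U$ there are $m\in[1,k)$ and $\kappa>0$ such that

$$s(u)\ge\kappa\|u-z\|^m\qquad\text{for }u\in z+H\text{ near }z.$$

Since $s$ vanishes on $Z$, the point $\bar u$ is isolated in $Z\cap(\bar u+H)$.

Fix such a $z$, and choose an integer $k'$ with $m<k'\le k$. Inequality (2.11) with exponent $k'$ gives, for $u\in z+H$ near $z$ with $s(u)\le1$,

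$$f(u)-f^*\le C'\big(s(u)^{1+1/m}+s(u)^{k'/m}\big).$$

Both exponents exceed $1$, so (2.8) holds for a linear function $\pi$ with kernel $H$. Theorem 1(b), with $p=1$ and the gauge $\omega_0$, yields $u^i\to\bar u$. □

Alternative (ii) can often be excluded by looking at one point. We recall a standard notion [2]. Let $\Lambda$ be a $C^{\mu+1}$ function of $X\in\mathbb R^N$ with a critical point at $0$. Let $\mathfrak m\subset\mathbb R[X]$ be the ideal of polynomials vanishing at $0$. Let $\mathfrak a$ be the ideal generated by the Taylor polynomials of degree $\mu$ of the partial derivatives of $\Lambda$. The critical point has *multiplicity at most $\mu$* if

$$\dim\mathbb R[X]/(\mathfrak a+\mathfrak m^{\mu+1})\le\mu.$$

For smooth $\Lambda$, this says that the Milnor number is at most $\mu$. For $\mu=1$, it says that the Hessian is nonsingular.

The condition is a lower bound for the rank of a matrix of Taylor coefficients. It therefore persists under small changes of these coefficients. It also implies

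$$\|\nabla\Lambda(X)\|\ge\kappa\|X\|^\mu\qquad\text{near }0,\text{ for some }\kappa>0.\tag{2.14}$$

Indeed, two consecutive ideals in the chain $\mathfrak a+\mathfrak m^j$, $0\le j\le\mu+1$, must coincide, and hence $\mathfrak m^\mu\subset\mathfrak a+\mathfrak m^{\mu+1}$. Thus every monomial of degree $\mu$ is a combination of the partial derivatives with polynomial coefficients, up to $o(\|X\|^\mu)$. This gives (2.14).

For a subspace $H$ of dimension $n-1$ and a nonempty set $I\subset J$, let $\Lambda_{I,z}$ be the restriction of $(u,\lambda)\mapsto\sum_{j\in I}\lambda_j\varphi_j(u)$ to the affine space given by $u\in z+H$ and $\sum_{j\in I}\lambda_j=1$.

COROLLARY 2. *Let $n\ge2$, let $f$ have the form (2.10) with $\varphi_j\in C^{\mu+1}$, $\mu\ge1$, and let $\bar u\in Z$. Suppose that, for some $H$ and every nonempty $I\subset J(\bar u)$, each critical point of $\Lambda_{I,\bar u}$ of the form $(\bar u,\bar\lambda)$ with $\bar\lambda\ge0$ has multiplicity at most $\mu$. Then $u^i\to\bar u$.*

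*Proof.* Otherwise Theorem 2, with $k=\mu+1$, provides points $z^l\to\bar u$ satisfying (2.13).

Fix $l$, and take points $u\to z^l$ in $z^l+H$ with $s(u)=o(\|u-z^l\|^\mu)$. Passing to a subsequence, we may assume that they share an active set $I\subset J(z^l)$ and that the weights $\lambda$ of their shortest subgradients converge to some $\lambda^l$. The values $\varphi_j(u)$, $j\in I$, are equal, so $\|\nabla\Lambda_{I,z^l}(u,\lambda)\|\le s(u)$. Hence $(z^l,\lambda^l)$ is a critical point of $\Lambda_{I,z^l}$ at which (2.14) fails.

Along a subsequence of $l$, the set $I$ is fixed, $I\subset J(\bar u)$, and $\lambda^l\to\bar\lambda\geq 0$. Then $(\bar u,\bar\lambda)$ is a critical point of $\Lambda_{I,\bar u}$ and has multiplicity at most $\mu$. The same bound holds at $(z^l,\lambda^l)$ for large $l$, which is a contradiction. □

For a single smooth function, Corollary 2 requires only that its restriction to one hyperplane through $\bar u$ have a finite Milnor number at $\bar u$. In the plane there is a simple condition for any number of functions.

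COROLLARY 3. *Let $n=2$, let $f$ have the form (2.10), and let $\bar u\in Z$. Suppose that each $\varphi_j$, $j\in J(\bar u)$, is of class $C^{r_j}$ for some $r_j\ge1$ and has a nonzero partial derivative of order $r_j$ at $\bar u$. Then $u^i\to\bar u$.*

*Proof.* Choose a unit vector $e$ such that $\partial_e^{r_j}\varphi_j(\bar u)\ne0$ for all $j\in J(\bar u)$, and put $r=\max r_j$. Let $z\in Z$ be near $\bar u$. For $j\in J(z)\subset J(\bar u)$, the function $h_j(\sigma)=\varphi_j(z+\sigma e)-f^*$ has a zero of some order $m_j\le r$ at $0$. Thus

$$h_j(\sigma)\sim\beta_j\sigma^{m_j},\qquad\sigma h_j'(\sigma)\sim m_j\beta_j\sigma^{m_j},\qquad\beta_j\ne0.$$

Hence $f(z+\sigma e)\ne f^*$ for small $\sigma\ne0$. In particular, $\bar u$ is isolated in $Z\cap(\bar u+\mathbb Re)$.

Let $u=z+\sigma e$ with small $\sigma$ and $v=f(u)-f^*>0$. For $j\in J(u)$ we have $h_j(\sigma)=v$. Therefore $\sigma h_j'(\sigma)\ge v/2$, and $v\ge\kappa|\sigma|^r$ for some $\kappa>0$. Taking convex combinations, we obtain $|\sigma|\,s(u)\ge v/2$. This gives (2.8) with $\theta=1-1/r$ on the lines parallel to $e$, and Theorem 1(b) applies. □

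The following variant of the classical spiral [21] shows how little room there is in the two theorems.

EXAMPLE 2. In the plane, let $\vartheta$ be the polar angle and $d=|\,\|u\|-1|$. Put $\xi=\vartheta-\log d$ and $q(\xi)=2\sin\xi-\xi$. Define

$$R=d\,e^{2\sin\xi}=e^{\vartheta+q(\xi)}\quad\text{if }\|u\|>1,\qquad R=1-\|u\|^2\quad\text{if }\|u\|\le1.$$

We consider $f=R^k$ with an integer $k\ge2$, and $f=e^{-1/R}$, extended by $0$ on the unit circle. Near the circle, the derivatives of $R$ of order $j$ are $O(d^{1-j})$. So the first function is of class $C^{k-1,1}$ and the second is of class $C^\infty$.

Outside the unit disc,

$$\partial R/\partial d=-(R/d)\,q'(\xi),\qquad\partial R/\partial\vartheta=2R\cos\xi.$$

Since $q'=2\cos\xi-1$, there are no stationary points in this region, and for some $\kappa>0$,

$$\|\nabla R\|\ge\kappa\big(|q'(\xi)|+R\big)\qquad\text{for }1<\|u\|<2.\tag{2.15}$$

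Take $\|u^0\|>1$. The initial level set is bounded. Let $\Omega$ be an open ball containing it, let $L$ be a Lipschitz constant of $\nabla f$ on $\Omega$, and let $\chi\ge20L$. We show that *the iterates do not converge*.

As $\nabla f$ vanishes on the circle, $\Delta_i\le d(u^{i+1})/20$. Hence the iterates stay outside the disc, and $\log d(u^i)$ changes by less than $0.06$ per step. They are bounded and their accumulation points are stationary, so $d(u^i)\to0$.

Suppose that they converge. Then the angles $\vartheta_i$ can be chosen to converge, and $\xi_i\to\infty$ with increments eventually less than $0.1$. For a large integer $l$, let $i<i'$ be the first indices at which $\xi_i$ reaches $2\pi l-\pi/3$ and $2\pi l+\pi/3$, respectively. At these two values $q'$ vanishes, and $|q''|\le2$. Therefore

$$\log R(u^{i'})-\log R(u^i)\ge2\sqrt3-\tfrac{2\pi}3-0.02-|\vartheta_{i'}-\vartheta_i|>0.$$

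This contradicts the decrease of $f$. We draw three consequences.

*(a) The order in Theorem 2 is sharp.* For $f=R^k$, (2.15) and a direct computation inside the disc give $s\ge\kappa' d^k$ near the circle. Take $\bar u\in Z$ and $H=\mathbb R\bar u$. For $z\in Z$ near $\bar u$ and $u\in z+H$ near $z$, we have $d(u)\ge\|u-z\|/2$. Thus $m<k$ cannot be replaced by $m\le k$ in (2.13).

*(b) Codimension two is not enough.* For $n\ge3$, add $u_3^2+\dots+u_n^2$ to $e^{-1/R}$. The first two coordinates of the iterates are unchanged, so they do not converge. Nevertheless, $s(u)\ge2\|u-z\|$ for all $z\in Z$ and $u\in z+H$, where $H=\{u:u_1=u_2=0\}$.

*(c) The gauge cannot depend on the level.* Let $f=e^{-1/R}$ and $h=1/R=|\log f|$, so that $s=fh^2\|\nabla R\|$. Fix a ray $\vartheta=\text{const}$ and consider its points near the circle. Inside the disc, and wherever $|q'(\xi)|\ge h^{-1/2}$, we have $s\ge\kappa' fh^{3/2}$.

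At the other points, $\xi$ lies within $O(h^{-1/2})$ of a positive zero $\xi_j$ of $q'$. Then $q(\xi)-q(\xi_j)=O(1/h)$. With $h_j=e^{-\vartheta-q(\xi_j)}$, this gives $|h-h_j|\le C$, and (2.15) yields $s\ge\kappa'h_je^{-h_j}$.

The numbers $h_j$ form two increasing geometric progressions, so $\sum1/h_j<\infty$. Hence

$$\omega_\vartheta(\eta)=\frac1{\eta|\log\eta|^{3/2}}+\sum_{j:\ \eta\le e^{C-h_j}}\frac{e^{h_j}}{h_j}\qquad(\eta\text{ small})$$

defines a gauge, and $\omega_\vartheta(f)\,s\ge\kappa'$ on the ray near the circle. Take a Lipschitz function that agrees with the polar angle near $\bar u\in Z$. It satisfies all hypotheses of Theorem 1(b), except that each level has its own gauge.

## 3. Connections with known criteria and other proximal methods

The three conditions of Section 1 are recovered as follows.

- A constant function $\pi_1$ in Theorem 1(b) gives Ostrowski's criterion.
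- If (1.4) holds near $\bar u$, no nearby point of $Z$ is singular for any $\pi$. Theorem 1(b), applied to the $n$ coordinate functions, gives the convergence statement of [3, 4] for weakly convex $f$. Example 1 shows that our hypothesis is strictly weaker.
- If $f\in C^2$ and the Hessian at $\bar u$ has a kernel of dimension at most one, its restriction to a suitable hyperplane is nonsingular. This is the case $\mu=1$, $|J|=1$ of Corollary 2. For $\mu>1$ the Hessian may vanish altogether.

The weaker hypothesis has a price. The results in [3, 4] apply without weak convexity, and they also give finite length of the sequence and, in [3], rates of convergence. We claim neither finite length nor rates. Weak convexity is what allows us to join consecutive iterates by arcs with small subgradients.

The estimate in Step 3 of Proposition 1 is a modification of the usual one in [3], applied to one level at a time. Counting intersections with hyperplanes was used by D'Acunto and Kurdyka [8] to bound gradient trajectories of polynomials. We know of no earlier result in which (1.4) is assumed only on the individual hypersurfaces.

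Another line of work obtains convergence for almost every linear perturbation of the objective. Spingarn [23] proved local linear convergence in this sense. Davis and Drusvyatskiy [9] proved convergence to local minimizers for a relaxed, randomly initialized method on generic semialgebraic weakly convex problems. Those conclusions are stronger than ours in their settings, but they say nothing about a prescribed degenerate function.

Finally, the proofs of Theorems 1 and 2 and their corollaries use the method only through (2.6). They therefore hold for every sequence satisfying these relations, which are the descent conditions of [4]. An example is the method of Fukushima and Mine [10] with unit step-sizes,

$$u^{i+1}=\arg\min_u\Big\{(\nabla f_1(u^i),u)+f_2(u)+\frac{\chi_i}2\|u-u^i\|^2\Big\}.$$

Here $f=f_1+f_2$ is bounded below, $\nabla f_1$ is Lipschitz on $\mathbb R^n$ with constant $L<\chi$, and $f_2$ is proper, convex and lower semicontinuous. Then (2.6) holds with $a=(\chi-L)/2$ and $b=\bar\chi+L$. Inexact proximal steps are covered whenever they preserve (2.6). Absolute errors that are merely summable can destroy the monotonicity of $f(u^i)$ and are not treated here.
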